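# A sharp multiplier rule in terms of convexificators for calm multiobjective bilevel programming problems with conic equilibrium constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bilevel programming problem with $q$ objectives, locally Lipschitz data, and a complementarity constraint over a product of polyhedral, second-order and semidefinite cones. We assume first-order calmness, or first-order partial calmness together with the absence of abnormal multipliers. For every choice of bounded upper semi-regular convexificators at the reference point, we prove a Karush–Kuhn–Tucker rule whose sign conditions refine those of Mordukhovich stationarity. No convexity of the data is required. The multipliers depart from strong stationarity only along a face of the critical cone whose dimension, modulo the lineality space, is at most $q-1+r$. Here $r$ measures degeneracy and nonsmoothness. Under an error bound, the term $q-1$ disappears outside a set of efficient values of zero $(q-1)$-dimensional measure. For semi-algebraic data we also bound the dimensions of the exceptional sets of values. An example attains all these bounds.

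**Keywords** Multiobjective bilevel programming · Conic equilibrium constraints · Convexificators · Necessary optimality conditions · Strong stationarity · Efficient frontier

**Mathematics Subject Classification** 90C29 · 90C33 · 90C46 · 49J52

## 1 Introduction

In a multiobjective bilevel programming problem with equilibrium constraints, a leader minimizes several objectives subject to inequalities, equations, a complementarity system, and the requirement that one block of variables solve a follower's problem. The last two constraints violate the classical constraint qualifications. The follower's problem is usually handled through the value function (Ye and Zhu 1995; Ye 2011; Luo 2026) or through the max–min function $\Psi$ of Gadhi and Dempe (2012).

Su et al. (2021, Theorem 1) used $\Psi$ to state a Karush–Kuhn–Tucker (KKT) rule in terms of convexificators, with nonnegative multipliers for the complementarity functions. They assume $\partial^*$-convexity of the data, a Mangasarian–Fromovitz type condition, the generalized standard Abadie condition (GS-ACQ), and a sign condition $L_\mu=\emptyset$. The condition (GS-ACQ) already fails for $0\le u_1\perp u_2\ge0$ at the origin. Under an Abadie condition adapted to complementarity, Ardali et al. (2016) obtain only alternative stationarity; see also Gadhi (2021) and Gadhi and Ohda (2022). The stronger Mordukhovich (M-) stationarity is known for the Michel–Penot subdifferential (Movahedian and Nobakhtian 2009) and the limiting subdifferential (Ye and Zhang 2014).

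This raises a question. How much of strong stationarity survives without (GS-ACQ) and without convexity, when the data are known only through convexificators at one point?

For smooth scalar problems over the orthant, linear independence gives strong stationarity (Scheel and Scholtes 2000), and much weaker conditions give M-stationarity (Flegel and Kanzow 2005; Ye 2005). Harder (2021) found conditions between the two, and Wang and Biegler (2026) attach an M-multiplier to each branch. In that setting, the sign pattern used below is theirs. For semidefinite and second-order cones, M-stationarity and strong stationarity were studied by Ding et al. (2014), Ye and Zhou (2016) and Wachsmuth (2017). Gfrerer (2019) refined M-stationarity for general constraint sets.

We answer the question under calmness or error bound conditions, for products of polyhedral, second-order and semidefinite cones. Theorem 1 gives an M-type rule for arbitrary bounded upper semi-regular convexificators and confines the failure of strong stationarity to a face of small dimension. Theorem 2 lowers that dimension by one for each independent direction in which the efficient frontier is smooth. To our knowledge, the following are new: the rule for Lipschitz data, its form for nonpolyhedral cones even with smooth data, and the link with the frontier. The use of Brouwer's theorem for multiplier rules with pointwise derivatives goes back to Halkin (1974); see Ioffe (1993) for small convex subdifferentials.

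Section 2 contains the definitions and two known results. Section 3 proves the multiplier rule, shows that it is sharp, and compares it with that of Su et al. (2021). Section 4 applies it to the efficient frontier.

## 2 Preliminaries and definitions

Norms are Euclidean, and $t^\pm=\max\{\pm t,0\}$ componentwise. For a closed convex set $D$, we write $\sigma(D,\cdot)$, $\Pi_D$ and $T(D,\cdot)$ for its support function, projection and tangent cone. For a closed convex cone $C$, put
$$C^*=\{a:\langle a,w\rangle\ge0\ \ \forall w\in C\},\qquad \operatorname{lin}C=C\cap(-C).$$
A cone is called *standard* if it is linearly isometric to a finite product of convex polyhedral cones, second-order cones and positive semidefinite cones. The unit simplex of $\mathbb R^q$ is denoted by $\Omega_q$.

Let $Q\subset\mathbb R^p$ be a standard cone and $u=(x,y)\in\mathbb R^N$. We consider
$$
\begin{aligned}
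\text{Minimize}\quad &F(u)=(F_1(u),\dots,F_q(u))\\
\text{subject to}\quad &g(u)\le0,\quad h(u)=0,\quad y\in S(x),\\
&G(u)\in Q,\quad H(u)\in Q^*,\quad\langle G(u),H(u)\rangle=0,
\end{aligned}\tag{MBPP}
$$
where $S(x)$ is the set of minimizers of $f(x,\cdot)$ on $Y(x)=\{z:k(x,z)\le0\}$. The maps $g,h,k$ have $m,n,l$ components, and all functions are locally Lipschitz. The problem of Su et al. (2021) is the case $Q=\mathbb R^p_+$.

Let $K$ be the feasible set and fix $\bar u=(\bar x,\bar y)\in K$. The symbol $o(u)$ denotes any nonnegative function that vanishes at $\bar u$ and satisfies $o(u)/|u-\bar u|\to0$ as $u\to\bar u$.

**Definition 1** The point $\bar u$ is *weakly efficient on* $V$ if no $u\in K\cap V$ satisfies $F_i(u)<F_i(\bar u)$ for all $i$. It is a *local weak efficient solution* if this holds for some neighborhood $V$ of $\bar u$.

**Definition 2** (Jeyakumar and Luc 1999; Dutta and Chandra 2002) A closed set $\partial^*\ell(\bar u)$ is an *upper semi-regular convexificator* of $\ell$ at $\bar u$ if
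$$\limsup_{t\downarrow0}\frac{\ell(\bar u+tv)-\ell(\bar u)}t\le\sup_{\xi\in\partial^*\ell(\bar u)}\langle\xi,v\rangle\qquad\forall v\in\mathbb R^N.$$

For a bounded convexificator we put $D(\ell)=\operatorname{conv}\partial^*\ell(\bar u)$. If $\ell$ is locally Lipschitz, compactness of the unit sphere gives
$$\ell(u)-\ell(\bar u)\le\sigma(D(\ell),u-\bar u)+o(u).\tag{2.1}$$
The Clarke and Michel–Penot subdifferentials are admissible choices, and smaller sets often are too.

Write $\bar G=G(\bar u)$ and $\bar H=H(\bar u)$. The *critical cone* is $C=T(Q,\bar G)\cap\bar H^\perp$. Inspection of each type of factor shows that $C$ is again standard.

**Proposition 1** (Bonnans et al. 1998, Theorem 7.2, applied to standard cones; see also Bonnans and Shapiro 2000) *There is a symmetric positive semidefinite matrix $A$ such that*
$$\Pi_Q(\bar G-\bar H+\nu)=\bar G+\Pi'(\nu)+o(|\nu|),\qquad \Pi'(\nu)=\operatorname*{argmin}_{w\in C}\big\{|w-\nu|^2+\langle w,Aw\rangle\big\}.$$
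*One can take $A=0$ if $Q$ is polyhedral or $\bar H=0$.*

We take $A=0$ in those two cases. The map $\Pi'$ is nonexpansive, and
$$w=\Pi'(\nu)\iff w\in C,\quad (I+A)w-\nu\in C^*\cap w^\perp.\tag{2.2}$$

**Proposition 2** (Anderson and Klee 1952) *Let $D$ be a closed convex subset of a Euclidean space $L$, and let $1\le j\le\dim L$. The points of $D$ whose normal cone has dimension at least $j$ form a set of $\sigma$-finite $(\dim L-j)$-dimensional Hausdorff measure.*

## 3 Optimality conditions

We first fix the notation. Let $I_g$ and $I_k$ be the active index sets of $g$ and $k$ at $\bar u$. Let $\Delta(\cdot)=\operatorname{dist}(\cdot,\mathbb R^l_-)-\operatorname{dist}(\cdot,\mathbb R^l\setminus\mathbb R^l_-)$. Following Gadhi and Dempe (2012), put
$$\psi_1(u,z)=f(x,y)-f(x,z),\qquad\psi_2(u,z)=-\Delta(k(x,z)).$$
Then $\min_i\psi_i(\bar u,z)\le0$, with equality exactly on $J:=S(\bar x)$. For $z\in J$ let $I(z)=\{i:\psi_i(\bar u,z)=0\}$.

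Choose arbitrary bounded upper semi-regular convexificators at $\bar u$ of the functions $F_i$, $g_i$ $(i\in I_g)$, $k_i$ $(i\in I_k)$, $\pm h_i$, $\pm G_i$, $\pm H_i$ and $\psi_i(\cdot,z)$ $(z\in J,\ i\in I(z))$. Let $\mathcal E$ be the convex cone formed by the elements of all finite sums
$$\sum_{z\in J}\sum_{i\in I(z)}\lambda_i^{\Psi(z)}\operatorname{conv}\partial^*\psi_i(\bar u,z),\qquad\lambda_i^{\Psi(z)}\ge0.$$
Fix a compact convex set $E$ with $0\in E\subset\mathcal E$. Proposition 6 gives concrete choices.

For a vector function $h$ put $D(\mu,h)=\sum_i\big(\mu_i^+D(h_i)+\mu_i^-D(-h_i)\big)$. For $\lambda=(\lambda^g,\lambda^k,\lambda^h,\lambda^G,\lambda^H)$ with $\lambda^g\in\mathbb R_+^{I_g}$ and $\lambda^k\in\mathbb R_+^{I_k}$, put
$$\mathcal D(\lambda)=\sum_{i\in I_g}\lambda_i^gD(g_i)+\sum_{i\in I_k}\lambda_i^kD(k_i)+D(\lambda^h,h)+D(-\lambda^G,G)+D(-\lambda^H,H).$$

For $w\in C$ let $C_w=C^*\cap w^\perp$. Let $\operatorname{ord}w$ be the dimension of the smallest face of $C$ containing $w$, minus $\dim\operatorname{lin}C$. Define
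$$
\begin{aligned}
\mathcal N_d&=\{(a,b):\ a\in C_w,\ b\in (C_w)^*\ \text{ for some }w\in C\text{ with }\operatorname{ord}w\le d\},\\
\mathcal M_d&=\{\lambda:\ \lambda^g\ge0,\ \lambda^k\ge0,\ (\lambda^G-A\lambda^H,\lambda^H)\in\mathcal N_d\}.
\end{aligned}
$$
The case $d=0$ reads $\lambda^G-A\lambda^H\in C^*$, $\lambda^H\in C$. These are the sign conditions of *strong stationarity*. The case $d=p$ places no restriction on $w$.

To define $r$, pick $\xi_\ell\in D(\ell)$ for $\ell=F_i,G_i,H_i$. Let $\mathsf G$ and $\mathsf H$ be the matrices with rows $\xi_{G_i}$ and $\xi_{H_i}$. Let $W$ be the linear span of the sets
$$D(F_i)-\xi_{F_i},\quad D(\pm G_i)\mp\xi_{G_i},\quad D(\pm H_i)\mp\xi_{H_i},\quad D(g_i)\ (i\in I_g),\quad D(k_i)\ (i\in I_k),\quad D(\pm h_i),\quad E.$$
Let $\pi$ be the orthogonal projection onto $L=\operatorname{span}C\cap\operatorname{span}C^*$. The *degeneracy index* is
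$$r=\dim\big\{(\pi a,\pi b):\ a\in\operatorname{span}C^*,\ b\in\operatorname{span}C,\ \mathsf G^\top(a+Ab)+\mathsf H^\top b\in W\big\}.$$
For example, let $Q=\mathbb R^p_+$ and let the convexificators be gradients. Then $r=0$ if the active gradients of $g,k,h,G,H$ are linearly independent and $E$ lies in the span of those of $k$.

The next three propositions are the tools for the main theorem.

**Proposition 3** *Each $\mathcal N_d$ is a closed cone.*

**Proof** Both $C_w$ and $\operatorname{ord}w$ depend only on the smallest face containing $w$. The group $\mathcal O$ of orthogonal maps preserving $C$ is compact, and it has finitely many orbits on the faces of $C$. Indeed, a polyhedral factor has finitely many faces, orthogonal maps fixing the axis act transitively on the extreme rays of a second-order cone, and orthogonal conjugations act transitively on the faces of a given rank of a semidefinite cone.

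Since $C_{Ow}=OC_w$, the set $\mathcal N_d$ is a finite union of the closed cones $\{(Oa,Ob):O\in\mathcal O,\ a\in C_w,\ b\in(C_w)^*\}$. □

**Proposition 4** *There are continuous maps $\tilde G,\tilde H,a,b:\mathbb R^N\to\mathbb R^p$ and a constant $c_0$ such that:*

1. *$|\tilde G-(G-\bar G)|+|\tilde H-(H-\bar H)-A(G-\bar G)|\le o(u)$;*
2. *$(a,b)\in\mathcal N_p$ and $\tilde G+a\in C$;*
3. *$-\langle a,\tilde G\rangle-\langle b,\tilde H\rangle\ge|a|^2+|b|^2$;*
4. *$|G-\Pi_Q(G-H)|\le c_0(|a|+|b|)$.*

**Proof** We omit the argument $u$. Put $\nu=G-H-(\bar G-\bar H)$ and
$$\tilde G=G-\Pi_Q(G-H)+\Pi'(\nu),\qquad\tilde H=(I+A)\tilde G-\nu.$$
Assertion 1 follows from Proposition 1, because $\nu$ is locally Lipschitz in $u$. Now project twice:
$$w=\Pi_C(\tilde G),\qquad a=w-\tilde G,\qquad w'=\Pi_C(w-\tilde H),\qquad b=w'-w.$$
The characterization of the projection onto a cone gives $a\in C_w$ and $\tilde H+b\in C_{w'}$. For $c\in C_w$ we have $\langle b,c\rangle=\langle w',c\rangle\ge0$. This proves 2.

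Next, $\langle a,\tilde G\rangle=-|a|^2$ and $\langle b,\tilde H+b\rangle=-\langle w,\tilde H+b\rangle\le0$. This proves 3.

By (2.2), $w'=\Pi'(\nu')$ with $\nu'=(I+A)w'-\tilde H-b$. Hence
$$|G-\Pi_Q(G-H)|=|\tilde G-\Pi'(\nu)|\le|\tilde G-w'|+|\nu'-\nu|.$$
Since $w'-\tilde G=a+b$ and $\nu'-\nu=(I+A)(a+b)-b$, assertion 4 follows. □

**Proposition 5** *Let $\Lambda\subset\mathbb R^M$ be a closed cone, not necessarily convex. Let $P_0$, $P$ and $\vartheta$ be continuous near $\bar u$, with values in $\mathbb R$, $\mathbb R^M$ and $\Lambda$, and suppose that $\langle\vartheta,P\rangle\ge|\vartheta|^2$. Let $Z$ be a positively homogeneous, Hausdorff continuous map from $\mathbb R_+\times\Lambda$ to the nonempty compact convex subsets of $\mathbb R^N$. Suppose that, for all $\mu=(\mu_0,\mu')\in\mathbb R_+\times\Lambda$,*
$$\mu_0P_0(u)+\langle\mu',P(u)\rangle\le\sigma(Z(\mu),u-\bar u)+|\mu|\,o(u),\tag{3.1}$$
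*where $o(u)$ does not depend on $\mu$.*

*(a) If $P_0(u)+\kappa|\vartheta(u)|\ge-o(u)$ for some $\kappa>0$, then $0\in Z(1,\mu')$ for some $\mu'\in\Lambda$ with $|\mu'|\le\kappa$.*

*(b) If $P_0(u)\ge-o(u)$ whenever $\vartheta(u)=0$, then $0\in Z(\mu)$ for some $\mu\ne0$.*

**Proof** Let $\hat\Lambda=\{\mu\in\mathbb R_+\times\Lambda:|\mu'|\le\kappa\mu_0\}$ in case (a), and $\hat\Lambda=\mathbb R_+\times\Lambda$ in case (b). Suppose that $0\notin Z(\mu)$ for every nonzero $\mu\in\hat\Lambda$.

Let $-v(\mu)$ be the point of least norm in $Z(\mu)$. The map $v$ is continuous and positively homogeneous. So there are $\delta,\delta'>0$ such that, on $\hat\Lambda$,
$$\delta|\mu|\le|v(\mu)|\le\delta'|\mu|,\qquad\sigma(Z(\mu),v(\mu))=-|v(\mu)|^2.$$
Choose a closed ball $B$ with center $\bar u$ and radius $R$ on which the hypotheses hold with each $o(u)$ replaced by $\frac\delta4|u-\bar u|$. Put
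$$\hat P_0=P_0+\tfrac\delta4|u-\bar u|,\qquad\hat P=(\hat P_0,P),\qquad t=R/\delta',\qquad c=t\delta^2/2.$$

Let $\mu(\cdot):B\to\hat\Lambda$ be any continuous map with $|\mu(\cdot)|\le1$. By Brouwer's theorem, $u\mapsto\bar u+tv(\mu(u))$ has a fixed point $u\in B$. At this point (3.1) gives, with $\mu=\mu(u)$,
$$\langle\mu,\hat P(u)\rangle\le-t|v(\mu)|^2+\tfrac\delta2\,t\,|\mu||v(\mu)|\le-c|\mu|^2.\tag{3.2}$$
We now choose $\mu(\cdot)$, using a parameter $\eta>0$.

(a) Take
$$\mu(u)=\frac1{1+\kappa}\Big(1,\ \frac{\kappa\,\vartheta(u)}{\max\{\eta,|\vartheta(u)|\}}\Big).$$
Then $(1+\kappa)\langle\mu,\hat P\rangle\ge\hat P_0+\kappa|\vartheta|-\kappa\eta\ge-\kappa\eta$ on $B$, while $|\mu|\ge1/(1+\kappa)$. This contradicts (3.2) for small $\eta$.

(b) Take
$$\theta(u)=\big((\hat P_0(u)+c/2)^+,\ \vartheta(u)\big),\qquad\mu(u)=\frac{\theta(u)}{\max\{\eta,|\theta(u)|\}}.$$
Then $\langle\mu,\hat P\rangle\ge-c/2$ on $B$. At the fixed point $u_\eta$, (3.2) gives $|\mu|^2\le1/2$, and hence $|\theta(u_\eta)|<\eta$. A cluster point $u\in B$ of $u_\eta$ as $\eta\downarrow0$ satisfies $\vartheta(u)=0$ and $\hat P_0(u)\le-c/2$. This contradicts the choice of $B$. □

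We now state the qualifications. For a nonempty compact convex set $\Omega\subset\Omega_q$, put
$$\varphi_\Omega(u)=\max_{s\in\Omega}\langle s,F(u)-F(\bar u)\rangle,\qquad\rho=|g^+|+|k^+|+|h|+|G-\Pi_Q(G-H)|.$$
Thus $\rho(u)=0$ exactly when $y\in Y(x)$ and all upper-level constraints hold.

**Definition 3** *First-order calmness* (C) holds for $\Omega$ if, for some $\kappa>0$ and all $u$ near $\bar u$,
$$\varphi_\Omega(u)+\kappa\big(\rho(u)+\sigma(E,u-\bar u)\big)\ge-o(u).$$
The *first-order error bound* (EB) holds if, for some $\kappa>0$ and all $u$ near $\bar u$,
$$\operatorname{dist}(u,K)\le\kappa\big(\rho(u)+\sigma(E,u-\bar u)\big)+o(u).$$
The partial versions (PC) and (PEB) require these inequalities only where $\rho(u)=0$.

**Definition 4** The *no abnormal multiplier condition* (NA) holds if $\lambda\in\mathcal M_p$ and $0\in\mathcal D(\lambda)$ imply $\lambda=0$.

Conditions (C) and (PC) are first-order analogues of calmness (Clarke 1983) and partial calmness (Ye and Zhu 1995). Condition (NA) does not involve the follower's objective.

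**Proposition 6** *(a) Suppose that $\varphi_\Omega(u)\ge-o(u)$ on $K$. Then (EB) implies (C), and (PEB) implies (PC). The hypothesis holds with $\Omega=\Omega_q$ at every local weak efficient solution.*

*(b) Let $\Theta\supset Y(\bar x)$ be compact and $\Psi(u)=\max_{z\in\Theta}\min_i\psi_i(u,z)$. Suppose that the sets $\partial^*\psi_i(\bar u,z)$, for $z\in J$ and $i\in I(z)$, have a compact union $E_0$ and satisfy*
$$\limsup_{t\downarrow0,\ z'\to z}\frac{\psi_i(\bar u+tv,z')-\psi_i(\bar u,z')}t\le\max_{\xi\in\partial^*\psi_i(\bar u,z)}\langle\xi,v\rangle\qquad\forall v.\tag{3.3}$$
*Then $\Psi^+(u)\le\sigma(E,u-\bar u)+o(u)$ for $E=\operatorname{conv}(E_0\cup\{0\})$. So each condition of Definition 3 follows from its version with $\Psi^+$ in place of the support function.*

*(c) Let $Q$ be polyhedral, $g,h,G,H$ piecewise affine, and $f,k$ affine. Take Clarke subdifferentials for the functions $\psi_i(\cdot,z)$. Then (EB) holds at every $\bar u\in K$, with a segment $E\subset\operatorname{span}\{\nabla k_i:i\in I_k\}$.*

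The projections onto the $u$-space of the joint Clarke subdifferentials of $\psi_i$ at $(\bar u,z)$ always meet the requirements on the convexificators in (b).

**Proof** (a) For $u$ near $\bar u$ choose $u'\in K$ with $|u-u'|\le\operatorname{dist}(u,K)+|u-\bar u|^2$. Then $|u'-\bar u|\le3|u-\bar u|$. If $c$ is a local Lipschitz constant of $\varphi_\Omega$, we get $\varphi_\Omega(u)\ge-c\operatorname{dist}(u,K)-o(u)$. Both implications follow.

(b) The function $\Psi$ is locally Lipschitz and $\Psi(\bar u)=0$. It therefore suffices to bound its upper Dini derivative in each direction $v$. Let $t_j\downarrow0$ realize this derivative, and let $z_j$ attain the maximum in $\Psi(\bar u+t_jv)$. Along a subsequence, $z_j\to z$, and $\psi_i(\bar u,z_j)\le0$ for one fixed $i$. Continuity gives $z\in J$ and $i\in I(z)$. Now
$$\Psi(\bar u+t_jv)\le\psi_i(\bar u+t_jv,z_j)-\psi_i(\bar u,z_j),$$
and (3.3) applies.

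(c) Let $\mu\ge0$ be a KKT multiplier of the lower-level linear program at $\bar y$. Put
$$\zeta=-\sum_{i\in I_k}\mu_i\nabla k_i=(0,\nabla_yf)+\sum_{i\in I_k}\mu_i(-\nabla_xk_i,0).$$
The first term on the right is $\nabla_u\psi_1(\bar u,\bar y)$. For $i\in I_k$, the concave function $\psi_2(\cdot,\bar y)$ is majorized by $-k_i(x,\bar y)$, with equality at $\bar u$. Hence $(-\nabla_xk_i,0)\in\partial^*\psi_2(\bar u,\bar y)$, and $E=[0,\zeta]\subset\mathcal E$.

If $\rho(u)=0$ and $\langle\zeta,u-\bar u\rangle\le0$, then $\langle\mu,k(u)\rangle=0$. So $\mu$ is also a multiplier at $(x,y)$, and $u\in K$. These conditions describe the zero set of a piecewise affine map. Near a zero, the distance to that set is at most a constant times the norm of the map (Robinson 1981). This gives (EB). □

We can now prove the main result.

**Theorem 1** (Necessary optimality condition) *Let $\bar u\in K$, and let $\Omega\subset\Omega_q$ be nonempty, compact and convex. Suppose that (C) holds for $\Omega$, or that (PC) holds for $\Omega$ together with (NA). Put $d=\dim\Omega+r$. Then there exist $s\in\Omega$, $\lambda\in\mathcal M_d$ and $\zeta\in\mathbb R_+E\subset\mathcal E$ such that*
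$$0\in\sum_{i=1}^qs_i\operatorname{conv}\partial^*F_i(\bar u)+\mathcal D(\lambda)+\zeta.\tag{3.4}$$
*In particular, (3.4) holds with $s\in\Omega_q$ and $\lambda\in\mathcal M_{q-1+r}$ at every local weak efficient solution that satisfies (EB), or (PEB) and (NA).*

**Proof** We perturb the objective, apply Proposition 5, choose the perturbation generically, and pass to the limit.

*Step 1: the perturbed problem.* Let $\kappa$ be the constant in (C) or (PC). The set $D_\Omega=\bigcup_{s\in\Omega}\sum_is_iD(F_i)$ is compact and convex. For $e\in C^*\cap L$ with $|e|\le1$, use the maps of Proposition 4 to define
$$
\begin{aligned}
P_0(u)&=\varphi_\Omega(u)+\kappa\,\sigma(E,u-\bar u)+\langle e,\tilde G(u)\rangle,\\
P&=(g_{I_g},\,k_{I_k},\,h,\,-\tilde G,\,-\tilde H),\\
\vartheta&=(g_{I_g}^+,\,k_{I_k}^+,\,h,\,a(\cdot),\,b(\cdot)).
\end{aligned}
$$
Let $\Lambda=\mathbb R_+^{I_g}\times\mathbb R_+^{I_k}\times\mathbb R^n\times\mathcal N_p$, which is closed by Proposition 3. For $\mu_0\ge0$ and $\mu'=(\lambda^g,\lambda^k,\lambda^h,a,b)\in\Lambda$, put
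$$Z_e(\mu_0,\mu')=\mu_0(D_\Omega+\kappa E)+\mathcal D(\lambda^g,\lambda^k,\lambda^h,\ a-\mu_0e+Ab,\ b).$$
This set is compact and convex. It is positively homogeneous in $(\mu_0,\mu')$ and Hausdorff continuous in $(e,\mu_0,\mu')$.

Inequality (3.1) follows from (2.1) and assertion 1 of Proposition 4. Assertions 2–4 give, near $\bar u$ and for some constant $c_1$,
$$\vartheta\in\Lambda,\qquad\langle\vartheta,P\rangle\ge|\vartheta|^2,\qquad\rho\le c_1|\vartheta|,\qquad\langle e,\tilde G\rangle\ge-|\vartheta|.$$

*Step 2: there are $\mu'_e\in\Lambda$, bounded independently of $e$, with $0\in Z_e(1,\mu'_e)$.* Under (C) we have $P_0+(\kappa c_1+1)|\vartheta|\ge-o(u)$, so Proposition 5(a) proves the claim.

Under (PC), Proposition 5(b) gives a nonzero $(\mu_0,\mu')$ with $0\in Z_e(\mu_0,\mu')$. The set $Z_e(0,\mu')$ does not depend on $e$, and by (NA) it contains $0$ only for $\mu'=0$. So $\mu_0>0$, and we normalize to $\mu_0=1$. If the vectors $\mu'_e$ were unbounded, dividing by their norms and passing to a limit would contradict (NA).

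*Step 3: for almost every $e$, the last two components $(a,b)$ of $\mu'_e$ lie in $\mathcal N_d$.* We have the orthogonal decompositions
$$C=\operatorname{lin}C+(C\cap L),\qquad C^*=C^\perp+(C^*\cap L).$$
The cones $C\cap L$ and $C^*\cap L$ are dual to each other in $L$ and have nonempty interior there. Since $\operatorname{ord}w\le\dim L$ for all $w\in C$, we may assume that $d<\dim L$.

Let $\mathcal A\subset L$ be the set of all $\pi a'$ with $a'\in\operatorname{span}C^*$ for which there are $b'\in\operatorname{span}C$ and $s\in\operatorname{aff}\Omega$ satisfying
$$\mathsf G^\top(a'+Ab')+\mathsf H^\top b'-\sum_is_i\xi_{F_i}\in W.$$
This is an affine set that does not depend on $e$. For fixed $s$, the possible values of $\pi a'$ form an affine set of dimension at most $r$. Hence $\dim\mathcal A\le\dim\Omega+r=d$.

Choose $w\in C$ with $a\in C_w$ and $b\in(C_w)^*$. Since $C^\perp\subset C_w$, we have $b\in\operatorname{span}C$. Reading $0\in Z_e(1,\mu'_e)$ modulo $W$ gives
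$$\pi a-e\in\mathcal A.\tag{3.5}$$

Now let
$$\mathcal S=\{c\in C^*\cap L:\ \dim(C\cap L\cap c^\perp)>d\}.$$
In $L$, the normal cone of $C^*\cap L$ at $c$ is $-(C\cap L\cap c^\perp)$. By Proposition 2, $\mathcal S$ has $\sigma$-finite $(\dim L-d-1)$-dimensional measure. Take a $d$-dimensional subspace $L'\subset L$ containing the directions of $\mathcal A$. The image of $\mathcal S$ in $L/L'$ is Lebesgue null, so $\mathcal S-\mathcal A$ is null in $L$.

If $e\notin\mathcal S-\mathcal A$, then (3.5) gives $\pi a\notin\mathcal S$. The point $w$ lies in the face
$$C\cap a^\perp=\operatorname{lin}C+\big(C\cap L\cap(\pi a)^\perp\big),$$
so $\operatorname{ord}w\le d$.

*Step 4: the limit.* Choose $e_j\to0$ in $C^*\cap L$ for which the conclusion of Step 3 holds. By Step 2, a subsequence of $\mu'_{e_j}$ converges to some $(\lambda^g,\lambda^k,\lambda^h,a,b)$. By Proposition 3, $(a,b)\in\mathcal N_d$. Put $\lambda^G=a+Ab$ and $\lambda^H=b$. Then $\lambda\in\mathcal M_d$ and $0\in D_\Omega+\kappa E+\mathcal D(\lambda)$, which is (3.4).

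The last assertion of the theorem follows from Proposition 6(a). □

The first example shows that the bound $q-1+r$ is attained for all $q$ and $r$.

**Example 1** Let $Q_0$ be a self-dual standard cone, possibly of dimension zero, and let $c\in\operatorname{int}Q_0$. Take $Q=\mathbb R_+^{q-1}\times Q_0$, $y\in\mathbb R$, and $x=(t,v,v',U)$ with $t\in\mathbb R$, $v,v'\in\mathbb R^{q-1}$ and $U\in\operatorname{span}Q_0$. With the convention $v_q=v'_q=0$, put
$$F_i=y-1-t-\langle c,U\rangle+v_i-v_i'-\frac1q(v_1+\dots+v_{q-1}),$$
$$G=(v,U),\qquad H=(v',U),\qquad f=ty-y^2,\qquad k=(y-1,\,-y-1).$$
There are no constraints $g,h$. Fix $j\in\{0,\dots,q-1\}$. Let $\bar u$ have $t=0$, $y=1$, $U=0$, $v'=0$, $v_i=0$ for $i\le j$, and $v_i>0$ for $j<i<q$.

Near $\bar u$, feasibility means $y=1$, $t\le0$, $U=0$ and $0\le v\perp v'\ge0$. Given such a point $u$, for $i<q$ set $s_i=1/q$ if $v_i>0$ and $s_i=0$ otherwise, and put $s_q=1-\sum_{i<q}s_i$. Then $\langle s,F(u)-F(\bar u)\rangle=-t\ge0$. So $\bar u$ is a local weak efficient solution.

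Use gradients as convexificators. Here $J=\{1,-1\}$, and the gradients of $\psi_1(\cdot,1)$ and $\psi_1(\cdot,-1)$ are $(0,-2)$ and $(2,-2)$ in the $(t,y)$-plane. Let $E$ be the convex hull of these two vectors and $0$. Then
$$\sigma(E,u-\bar u)=2\max\{0,\,1-y,\,t+1-y\},\qquad G-\Pi_Q(G-H)=(\min\{v,v'\},\,U),$$
so (EB) holds. The space $W$ is the $(t,y)$-plane, $A=0$, $C=\mathbb R_+^j\times\mathbb R^{q-1-j}\times Q_0$, and $r=\dim Q_0$.

Every solution of (3.4) has $\zeta\ne0$ and
$$\lambda^G+\lambda^H=-(1/q,\dots,1/q,\,c).$$
Suppose that $\lambda^G\in C_w$ and $\lambda^H\in(C_w)^*$. A nonzero element of $C_w$ would have a nonnegative inner product with both multipliers and a negative one with their sum. Hence $C_w=\{0\}$, so $w\in\operatorname{int}C$ and $\operatorname{ord}w=j+r$. For $j=q-1$ this equals the bound in Theorem 1.

The second example shows the gain from the free choice of convexificators.

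**Example 2** Let $Q=\mathbb R_+$, $F=x_1$, $G=x_1+|x_2|+2x_2^2\sin(1/x_2)$ and $H=x_3$, with the trivial lower level $f\equiv0$, $k\equiv-1$. The map $x\mapsto(G,x_2,x_3)$ is locally bi-Lipschitz, so (EB) holds at the origin with $E=\{0\}$.

The limiting, Michel–Penot and Clarke subdifferentials of $-G$ in $x$ all contain $(-1,0,0)$. With each of them the origin is strongly stationary. However, $\partial^*(-G)=\{(-1,1,0)\}$ and $\partial^*G=\{(1,\pm1,0)\}$ are admissible. With these sets and the gradients of $F$ and $\pm H$, the first coordinate of (3.4) forces $\lambda^G=1$, and the second then reads $0=1$. Theorem 1 therefore shows that the origin is not a local solution.

For $Q=\mathbb R^p_+$, let $\alpha$, $\beta$ and $\gamma$ be the sets of indices with $\bar G_i=0<\bar H_i$, with $\bar G_i=\bar H_i=0$, and with $\bar G_i>0=\bar H_i$, respectively.

**Corollary 1** *Let $Q=\mathbb R^p_+$ and let (C) hold for $\Omega_q$. For every partition $\beta=\beta_1\cup\beta_2$, inclusion (3.4) has a solution with $s\in\Omega_q$, $\zeta\in\mathbb R_+E$, $\lambda^g,\lambda^k\ge0$, $\lambda^G_\gamma=0$ and $\lambda^H_\alpha=0$, such that for some $X\subset\beta$ with $|X|\le q-1+r$,*
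$$\lambda_i^G,\lambda_i^H\ge0\ \ (i\in\beta\setminus X),\qquad\lambda_i^G=0\ \ (i\in X\cap\beta_1),\qquad\lambda_i^H=0\ \ (i\in X\cap\beta_2).$$
*Conversely, suppose that each of $F_i$, the active $g_i$ and $k_i$, $\pm h_i$, $\pm G_i$ and $\pm H_i$ has a directional derivative at $\bar u$ equal to the support function of its convexificator. Then the existence of such solutions for all partitions implies (C) for $\Omega_q$.*

**Proof** Exchange $G_i$ and $H_i$ for $i\in\beta_2$. This changes neither $\rho$ nor $r$. We have $A=0$ and $C=\{0\}^\alpha\times\mathbb R_+^\beta\times\mathbb R^\gamma$. Apply Theorem 1 and take $X=\{i\in\beta:w_i>0\}$.

For the converse, fix one solution for each partition. Given $u$ near $\bar u$, use the partition with $\beta_1=\{i\in\beta:H_i(u)\le G_i(u)\}$. For every $i$,
$$-\lambda_i^GG_i(u)-\lambda_i^HH_i(u)\le(|\lambda_i^G|+|\lambda_i^H|)\,|\min\{G_i(u),H_i(u)\}|.$$
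By hypothesis, $\langle\xi,u-\bar u\rangle\le\ell(u)-\ell(\bar u)+o(u)$ for $\xi\in D(\ell)$ and each listed function $\ell$. Taking the inner product of (3.4) with $u-\bar u$ gives the inequality in (C). Its constant is uniform because there are finitely many partitions. □

**Remark 1** Suppose that the inclusion in Theorem 1 of Su et al. (2021) holds, with a finite sum over $J$, and that the data are $\partial^*$-convex as assumed there. Let $\zeta$ be its lower-level term. Taking the inner product with $u-\bar u$ and using $\partial^*$-convexity gives (C) for $\Omega_q$, with $E=[0,\zeta]$. This remains true when the complementarity system is replaced by the inequalities $-G\le0$, $-H\le0$. Theorem 1 for that system returns their inclusion.

Thus Theorem 1 applies wherever their rule holds under their convexity assumption. It also applies to Example 1, where (GS-ACQ) and strong stationarity both fail for $j\ge1$.

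**Remark 2** If $a\in C_w$ and $b\in(C_w)^*$, then $-(a,b)$ is a regular normal to the complementarity set of $C$ at $(w,0)$. By (2.2) and Rockafellar and Wets (1998, Proposition 6.27), every $\lambda\in\mathcal M_p$ therefore satisfies the sign conditions of M-stationarity. It also satisfies $\lambda^G-A\lambda^H\in C^*$, which M-stationarity does not require.

For instance, let $Q$ be a semidefinite cone and $\bar G=\bar H=0$. Then $\lambda^G$ is positive semidefinite and vanishes on a subspace of some dimension $j$ with $j(j+1)/2\le d$, and $\lambda^H$ is positive semidefinite on the orthogonal complement of that subspace. The same count of face dimensions underlies the rank bound of Pataki (1998).

**Remark 3** Some assumption on the lower level is necessary. For $f=(y-x)^2$, $k\equiv-1$ and $F=x-y$, every feasible point is optimal. With gradients as convexificators, $\mathcal E=\{0\}$ and (3.4) fails.

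## 4 Applications to strong stationarity on the efficient frontier

Example 1 shows that several objectives can destroy strong stationarity even when $r=0$. We show that, under the error bound conditions, this can happen only at singular points of the frontier.

### 4.1 The bound at a given efficient value

For $V\subset\mathbb R^N$, let $\mathcal U_V$ be the set of all $\omega\in\mathbb R^q$ such that no $u\in K\cap V$ satisfies $F_i(u)<\omega_i$ for all $i$.

**Theorem 2** *Let $\bar u$ be weakly efficient on a neighborhood $V$. Suppose that (EB) holds, or that (PEB) and (NA) hold. Let $T\subset\mathbb R^q$ be a linear subspace such that*
$$\operatorname{dist}(F(\bar u)+\omega,\ \mathcal U_V)=o(|\omega|)\qquad(\omega\in T,\ \omega\to0).\tag{4.1}$$
*Then (3.4) holds with $s\in\Omega_q\cap T^\perp$, $\zeta\in\mathbb R_+E$ and $\lambda\in\mathcal M_{q-1-\dim T+r}$.*

**Proof** Put $\Omega=\Omega_q\cap T^\perp$. Let $u_j\in K$ and $t_j\downarrow0$ satisfy $|u_j-\bar u|\le t_j$ and
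$$\big(F(u_j)-F(\bar u)\big)/t_j\to\bar\omega.$$
Suppose that some $\omega\in T$ exceeds $\bar\omega$ in every coordinate. By (4.1), $\mathcal U_V$ contains points $F(\bar u)+t_j\omega+o(t_j)$. For large $j$ they exceed $F(u_j)$ in every coordinate, contradicting the definition of $\mathcal U_V$.

Hence $\bar\omega+T$ does not meet $-\operatorname{int}\mathbb R_+^q$. Separation gives $s\in\Omega$ with $\langle s,\bar\omega\rangle\ge0$.

Taking $u_j=\bar u$ shows that $\Omega\ne\emptyset$, so $\dim\Omega\le q-1-\dim T$. Taking $t_j=|u_j-\bar u|$ and using the Lipschitz continuity of $F$ shows that $\varphi_\Omega(u)\ge-o(u)$ on $K$. Proposition 6(a) and Theorem 1 complete the proof. □

### 4.2 The size of the exceptional sets

Call a local weak efficient solution *qualified* if it satisfies (EB), or (PEB) and (NA). The convexificators, the set $E$ and the index $r$ may vary from point to point.

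**Theorem 3** *(a) There is a set $\Xi\subset\mathbb R^q$ of zero $(q-1)$-dimensional Hausdorff measure, depending only on $F$ and $K$, such that every qualified solution with $F(\bar u)\notin\Xi$ satisfies (3.4) with $\lambda\in\mathcal M_r$. If also $r=0$, that solution is strongly stationary.*

*(b) Let the data be semi-algebraic and $1\le j\le q-1$. There is a countable union $\Xi_j$ of $C^1$ submanifolds of $\mathbb R^q$, each of dimension at most $q-1-j$, such that every qualified solution with $F(\bar u)\notin\Xi_j$ satisfies (3.4) with $\lambda\in\mathcal M_{r+j-1}$.*

**Proof** Let $V$ run through the open balls that meet $K$ and have rational center and radius. Every local weak efficient solution is weakly efficient on such a ball containing it. Put $\mathbf 1=(1,\dots,1)$ and, for $\omega\in\mathbf 1^\perp$,
$$\chi_V(\omega)=\inf_{u\in K\cap V}\max_i\,(F_i(u)-\omega_i).$$
This function is finite and Lipschitz, and
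$$\mathcal U_V=\{\omega+t\mathbf 1:\ \omega\in\mathbf 1^\perp,\ t\le\chi_V(\omega)\}.$$
Let $\Gamma_V=\{\omega+\chi_V(\omega)\mathbf 1:\omega\in\mathbf 1^\perp\}$. If $\bar u\in K\cap V$ is weakly efficient on $V$ and $F(\bar u)=\omega+t\mathbf 1$, then $t\le\chi_V(\omega)\le t$. So $F(\bar u)\in\Gamma_V$.

(a) Let $\Xi$ be the union over $V$ of the points of $\Gamma_V$ at which $\chi_V$ is not differentiable. By Rademacher's theorem, $\Xi$ has zero $(q-1)$-dimensional measure. At every other point of $\Gamma_V$, the tangent hyperplane satisfies (4.1). Apply Theorem 2.

(b) By the Tarski–Seidenberg theorem, $K$ and $\Gamma_V$ are semi-algebraic. So $\Gamma_V$ is a finite disjoint union of $C^1$ submanifolds. Let $\Xi_j$ be the union over $V$ of those of dimension at most $q-1-j$. If $F(\bar u)\notin\Xi_j$, then $F(\bar u)$ lies on one of dimension at least $q-j$. Its tangent space satisfies (4.1), and Theorem 2 applies. □

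**Corollary 2** *Let $Q=\mathbb R_+^p$, let $F$ be locally Lipschitz and differentiable, and let $f,g,h,k,G,H$ be affine. Let $\bar u$ be a local weak efficient solution at which the active gradients of $g,h,k,G,H$ are linearly independent. Then (3.4) holds with the gradients of $F,g,h,k,G,H$ and with $\lambda\in\mathcal M_{q-1}$. If $F(\bar u)\notin\Xi$, it holds with $\lambda\in\mathcal M_0$.*

**Proof** Proposition 6(c) gives (EB), and $r=0$ for its choice of $E$. Apply Theorems 1 and 3(a). □

**Example 3** In Example 1, fix $j\ge1$ and vary the positive numbers $v_i$, $j<i<q$. Since $F_i(\bar u)-F_q(\bar u)=v_i$, the values $F(\bar u)$ fill a manifold of dimension $q-1-j$. Each of these qualified solutions requires $\operatorname{ord}w=r+j$. Hence neither the bound in Theorem 2 nor the dimension in Theorem 3(b) can be lowered.

## 5 Conclusion

Under first-order calmness, or first-order partial calmness without abnormal multipliers, the KKT rule for (MBPP) holds with arbitrary bounded upper semi-regular convexificators and with sign conditions stronger than those of M-stationarity. It needs neither $\partial^*$-convexity, (GS-ACQ) nor the condition $L_\mu=\emptyset$, and it covers second-order and semidefinite complementarity. The loss relative to strong stationarity is measured by a face of order at most $q-1+r$, and this bound is sharp. Under the error bound conditions, the loss falls to $r$ outside a null set of efficient values. We have not treated lower-level problems for which first-order partial calmness fails.
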